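\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\is}{\cdot}
\def\Lbrack{[\![}
\def\Rbrack{]\!]}
\numberwithin{equation}{section}

\begin{document}
\title{The size of the progressive term in optimal stopping under a random horizon: the Brownian case}
\author{Claude}
\date{Autonomous unpublished manuscript}
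\maketitle

\begin{abstract}
This paper studies a Brownian filtration $\FF$, a finite random time $\tau$, and the progressive enlargement $\GG$ of $\FF$ with $\tau$. In the decomposition by Choulli and Alsheyab of the value process of an optimal stopping problem with horizon $\tau$, one term is driven by a process that is only progressive. This term comes from the gap between the $\sigma$-fields $\F_\tau$ and $\G_\tau$, which is known to be at most one event for honest times. We determine the gaps that are compatible with a given Az\'ema supermartingale $G$. Where $G$ jumps or equals one at $\tau$, the gap is at most one event and is fixed by $G$. On the remaining event, whose probability $p$ depends only on $G$, the gap is arbitrary. It can be generated by a mark with any conditional law, or by the whole future of the Brownian motion, even when $\tau$ is a functional of that Brownian motion. As a consequence, the number of square integrable martingales needed to represent the progressive term is at most one if $p=0$, and takes every value in $\{1,2,\dots,\infty\}$ if $p>0$. For $G_t=e^{-t}$ we obtain a horizon for which no finite family of such martingales reduces the worst-case quadratic hedging error of this term over rewards bounded by one.
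\end{abstract}

\section{Introduction}

Let $(\Omega,\F,P)$ be a complete probability space carrying a $d$-dimensional Brownian motion $W$, and let $\FF=(\F_t)_{t\ge0}$ be the augmented filtration of $W$. A \emph{random time} is a random variable $\tau$ with values in $[0,\infty)$. Its survival process, or Az\'ema supermartingale, is $G_t:=P(\tau>t|\F_t)$. We put $D:=I_{\Lbrack\tau,\infty\Lbrack}$ and define the filtration $\GG$ by $\G_t:=\bigcap_{s>t}\big(\F_s\vee\sigma(D_u,\,u\le s)\big)$. A \emph{reward} is a bounded $\GG$-adapted process $X$ which is right-continuous with left limits (RCLL) and constant after $\tau$. Its value process is
\[
\mathcal S^{\GG}_\sigma:=\esssup_{\theta\ge\sigma}E[X_\theta|\G_\sigma],
\]
where $\sigma$ and $\theta$ are finite $\GG$-stopping times.

Choulli and Alsheyab \cite[Theorems 3.2 and 3.5]{CA} reduced this problem to the reference filtration, which in their work need not be Brownian. Suppose that $\tau>0$ and $G>0$. They write $X=X^{\FF}$ before $\tau$ and $X_\tau=k^{(pr)}_\tau$, where $X^{\FF}$ is $\FF$-optional and $k^{(pr)}$ is $\FF$-progressive. Let $\F_\tau$ be the $\sigma$-field generated by the values at $\tau$ of the $\FF$-optional processes. Let $k^{(op)}$ be $\FF$-optional with $k^{(op)}_\tau=E[X_\tau|\F_\tau]$, and put $k^{(\FF)}:=k^{(pr)}-k^{(op)}$. Then
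\begin{equation}\label{CAformula}
\mathcal S^{\GG}=\frac{\mathcal S^{\FF}}{G}I_{\Lbrack0,\tau\Lbrack}
+\frac{(k^{(op)}\is A)_-}{G_-^2}\is\mathcal T(m)
+\Big(k^{(op)}+\frac{k^{(op)}\is A}{G}\Big)\is N^{\GG}
+k^{(\FF)}\is D .
\end{equation}
Here $A$ is the dual $\FF$-optional projection of $D$, $m=G+A$, and $\mathcal S^{\FF}$ is the $\FF$-Snell envelope of $X^{\FF}G+k^{(op)}\is A$. The processes $\mathcal T(m)$ and $N^{\GG}$ are the $\GG$-martingale parts of $m^\tau$ and $D$.

We call $k^{(\FF)}\is D=(X_\tau-E[X_\tau|\F_\tau])D$ the \emph{progressive term}. It vanishes for all rewards exactly when there is no gap between $\F_\tau$ and $\G_\tau$. In the Brownian setting, the rest of the martingale part of $\mathcal S^{\GG}$ is an integral with respect to the $d+1$ martingales $\mathcal T(W^1),\dots,\mathcal T(W^d),N^{\GG}$, see \cite[Remark 3.1]{JS15}. One may therefore hope to improve (\ref{CAformula}) in this setting, and we ask the following questions.
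\begin{enumerate}
\item For which survival processes $G$ can $k^{(pr)}$ always be taken optional?
\item For a given $G$, how large can the gap between $\F_\tau$ and $\G_\tau$ be?
\item Can the progressive term be represented, exactly or approximately, by finitely many martingales that do not depend on the reward?
\end{enumerate}

The answers depend on the set $\Phi:=\{G_-=G<1\}$, where $G_{0-}:=1$, and on the number $p:=P(\tau\in\Phi)$, which is determined by $G$. Outside $\Phi$ the gap is at most one event, and $G$ fixes it (Theorem \ref{Rigid}). On $\Phi$ the survival process imposes no restriction at all (Theorem \ref{Free}). In particular, there is a functional $\tau$ of $W$ such that
\begin{equation}\label{Headline}
P(\tau>t|\F_t)=e^{-t}\quad\text{for all }t\ge0,\qquad\text{and}\qquad\G_\tau=\F_\infty .
\end{equation}
For this time, $(W^\tau,\tau)$ has the same law as for an exponential time independent of $W$. Yet the entire future of $W$ is known in $\GG$ at the instant $\tau$. Theorem \ref{Hedging} then gives, for each $G$, the exact range of the number of martingales in the third question, together with a lower bound on the approximation error.

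The gap has been studied since Barlow \cite{Barlow} observed that it is nontrivial at a last zero of Brownian motion, where it contains the sign of the next excursion. The associated martingales were studied by Az\'ema, Jeulin, Knight and Yor \cite{AJKY}. They are the pure default martingales of the second type of Choulli, Daveloose and Vanmaele \cite{CDV}. Song \cite{Song} showed that the gap is trivial under immersion and under the density hypothesis. The closest result to ours is the theorem of Barlow, \'Emery, Knight, Song and Yor \cite{BEKSY}, which settled a conjecture of Barlow: for an honest time in a Brownian filtration, the gap is at most one event. Jeanblanc and Song \cite{JS15} identified the gap as the source of market incompleteness at default, and completed a Black--Scholes market with an honest default time by two defaultable bonds. We know of no earlier Brownian example in which the gap exceeds one event. The one-event bound in Theorem \ref{Rigid} is a direct consequence of \cite{BEKSY}. Our main contribution is the converse: whenever $p>0$, there is no bound of any size.

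Random times with a given survival process have been constructed on extended spaces in \cite{JS11,LR}, following the multiplicative systems of \cite{Meyer}, and we use this existence result. Kardaras \cite{Kardaras} showed that optional processes cannot distinguish a random time from a randomised stopping time. By contrast, (\ref{Headline}) shows how much progressive processes can see. It is classical that the digits of a random time can encode the whole path, but then the information already lies in $\F_\tau$. We encrypt it as in the one-time pad \cite{Shannon}, with a key made of the increments of $W$ just after $\tau$. The products of densities that arise resemble the cascades of \cite{KP}. To remove external randomness we use the extreme point argument of Lindenstrauss \cite{Lindenstrauss}.

Section 2 fixes the notation and collects the known facts that we use. Section 3 states and proves the results, and Section 4 concludes. Three technical lemmas are proved in the appendix.

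\section{Notation and the Brownian random horizon setting}

The first subsection describes optional and progressive processes on path space. The second introduces the class of random times with a given survival process.

\subsection{General notation}

Unless $\GG$ is mentioned, stopping times and optional, predictable or progressive processes refer to $\FF$. Equalities between $\sigma$-fields hold up to null sets, and two $\sigma$-fields are equal \emph{on} an event if their traces on it are equal. For $O\subset\Omega\times\Rp$ we write $\{\tau\in O\}$ for $\{\omega:(\omega,\tau(\omega))\in O\}$. A superscript time denotes stopping, a dot denotes integration, and $\sgn 0:=1$. We freely extend the probability space by independent random variables. The times produced by our theorems are functionals of $W$, so they live on the original space.

Let $\mathbf C$ be the space of continuous paths in $\mathbb R^d$ starting at $0$, let $\mathbf P$ be Wiener measure, and put $\vartheta_sw:=w_{s+\cdot}-w_s$. We fix a Borel injection $\iota:\mathbf C\to[0,1]$ and put $\zeta:=\iota(W)$, so that $\F_\infty=\sigma(\zeta)$. On $\mathbf C\times\Rp$ we consider the $\sigma$-fields
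\[
\Sigma_\varepsilon:=\sigma\big((w,s)\mapsto(w^{s+\varepsilon},s)\big),\quad\varepsilon\ge0,
\qquad\text{and}\qquad\Sigma_+:=\bigcap_{\varepsilon>0}\Sigma_\varepsilon .
\]

\begin{lemma}\label{Basic}
{\rm(a)} Up to indistinguishability, the optional processes are the processes $h(W,\cdot)$ with $h$ measurable for $\Sigma_0$, and they are predictable. The progressive processes are those with $h$ measurable for $\Sigma_+$.\\
{\rm(b)} Let $(\overline W,\sigma)$ be a random element of $\mathbf C\times\Rp$. A real random variable which, for every $\varepsilon>0$, is a.s.\ a $\Sigma_\varepsilon$-measurable function of $(\overline W,\sigma)$ is a.s.\ a $\Sigma_+$-measurable function of $(\overline W,\sigma)$.\\
{\rm(c)} For any random time $\tau$ we have $\F_\tau=\sigma(W^\tau,\tau)$, and the $\G_\tau$-measurable variables are the variables $H_\tau$ with $H$ progressive.\\
{\rm(d)} If $Q\ll P$ is a probability and $T$ is a bounded stopping time, then the conditional law of $\zeta$ given $\F_T$ under $Q$ is $Q$-a.s.\ atomless.
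\end{lemma}

These facts are standard, and a proof is included in the appendix. We also use that every $\GG$-predictable process agrees on $\Rbrack0,\tau\Rbrack$ with an $\FF$-predictable one \cite[Lemme 4.4]{Jeulin}.

\begin{definition}
A \emph{random measure} is a kernel $\Gamma$ from $(\Omega,\F_\infty)$ to $\Rp$ with $E[\Gamma(\Rp)]<\infty$. It defines a measure $\mu_\Gamma$ on $\Omega\times\Rp$ by $\mu_\Gamma[H]:=E\int H_s\,\Gamma(ds)$. We say that $\Gamma$ \emph{reveals $W$} if there is a progressive process $K$ such that $K_s(\omega)=\zeta(\omega)$ for $\mu_\Gamma$-a.e.\ $(\omega,s)$.
\end{definition}

\subsection{Random times with a given survival process}

From now on $G$ is the survival process of some random time, and $\mathcal R(G)$ is the class of all random times with survival process $G$. We do not assume $G>0$. Put $G_{0-}:=1$, and let $A$ be the nondecreasing predictable process with $A_{0-}=0$, $A_0=1-G_0$ and $G_t=E[A_\infty-A_t|\F_t]$. Optional processes are predictable, so a monotone class argument shows that $\tau\in\mathcal R(G)$ if and only if
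\begin{equation}\label{Dual}
E[H_\tau]=E\int_{[0,\infty)}H_s\,dA_s\qquad\text{for all optional }H\ge0 .
\end{equation}
Thus $(W^\tau,\tau)$ has the same law for all $\tau\in\mathcal R(G)$. Since $\FF$-martingales are continuous, we have $G_--G=\Delta A$, and $G_{T-}=P(\tau\ge T|\F_T)$ on $\{T<\infty\}$ for every stopping time $T$. We put
\begin{equation}\label{Phi}
\Phi:=\{G_-=G<1\},\qquad B:=I_\Phi\is A,\qquad p:=E[B_\infty].
\end{equation}
The set $\Phi$ is predictable and does not meet $\Omega\times\{0\}$. The process $B$ is continuous, and $P(\tau\in\Phi)=p$ for all $\tau\in\mathcal R(G)$. We say that a random measure $\Gamma$ \emph{projects on $B$} if $\mu_\Gamma[H]=E\int H\,dB$ for all optional $H\ge0$.

We need two known results. The first is taken from \cite{Meyer,JS11,LR}, and its short proof is recalled in the appendix. The second is used only for the one-event bound outside $\Phi$.

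\begin{lemma}\label{Realization}
Every RCLL supermartingale $\widehat G$ with values in $[0,1]$ and limit $0$ is the survival process of a random time defined on an extension of the probability space.
\end{lemma}

\begin{theorem}[\cite{BEKSY}]\label{Barlow}
Let $L<\infty$ be the end of a predictable set in a Brownian filtration. Then the $\sigma$-field $\sigma(H_L:H\text{ progressive})$ is generated by $\F_L$ and at most one event.
\end{theorem}

\section{The progressive term under a prescribed survival process}

The first subsection describes the possible gaps. The second constructs the random times that realize them. The third derives the consequences for the decomposition (\ref{CAformula}).

\subsection{The information revealed at the horizon}

\begin{theorem}\label{Rigid}
Let $\tau\in\mathcal R(G)$.\\
{\rm(a)} For every bounded progressive $H$, the number $E[H_\tau I_{\{\tau\notin\Phi\}}]$ depends only on $H$ and $G$.\\
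{\rm(b)} There is an event $\Lambda\in\G_\tau$ such that $\G_\tau=\F_\tau\vee\sigma(\Lambda)$ on $\{\tau\notin\Phi\}$.
\end{theorem}

Our main result says that the opposite holds on $\Phi$.

\begin{theorem}\label{Free}
{\rm(a)} Let $\rho\in\mathcal R(G)$ and let $\xi$ be any real random variable. There exist an $\F_\infty$-measurable $\tau\in\mathcal R(G)$ and a progressive process $K$ such that
\begin{equation}\label{SameLaw}
E\big[f(W^\tau,\tau,K_\tau)I_{\{\tau\in\Phi\}}\big]=E\big[f(W^\rho,\rho,\xi)I_{\{\rho\in\Phi\}}\big]
\end{equation}
for all Borel $f\ge0$, and
\begin{equation}\label{ExactGap}
\G_\tau=\F_\tau\vee\sigma(K_\tau)\quad\text{on }\{\tau\in\Phi\}.
\end{equation}
{\rm(b)} There exists an $\F_\infty$-measurable $\tau\in\mathcal R(G)$ such that $\G_\tau=\F_\infty$ on $\{\tau\in\Phi\}$.
\end{theorem}

\begin{remark}\label{Remarks}
(a) The $\sigma$-field $\G_\tau$ is always generated by one real variable, so the two theorems describe all possible gaps. On $\Phi$, any default time carrying an external mark $\xi$, such as a recovery rate, can be imitated by an unmarked time.\\
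(b) The one-event conclusion of Theorem \ref{Barlow} holds for all $\tau\in\mathcal R(G)$ if and only if $p=0$. For necessity, take $\xi$ uniform on three points and independent of $(W,\rho)$. A variable measurable for $\F_\tau\vee\sigma(\Lambda)$ takes at most two values given $\F_\tau$.\\
(c) Suppose that $G$ is continuous with $G_0=1$. Then $p=1$ if $G$ is nonincreasing, as in Cox models, or if $G<1$ on $(0,\infty)$. Hence (\ref{Headline}) follows from Theorem \ref{Free}-(b).
\end{remark}

The mechanism is visible in the following explicit case of Theorem \ref{Free}-(b).

\begin{example}
Let $d=1$. Let $(u_n,u_n',q_n)_{n\ge0}$ list every rational triple $(u,u',q)$ with $0<u<u'$ infinitely often. Put $J_0:=[0,1]$. Given the closed dyadic interval $J_n$, with right endpoint $b_n$, put
\[
e_n:=\sgn\big(W_{b_n+2^{1-n}}-W_{b_n+2^{-n}}\big),\qquad
\varphi_n:=\begin{cases}\sgn(W_{u_n'}-W_{u_n}-q_n)&\text{if }u_n\ge b_n+2^{1-n},\\1&\text{otherwise.}\end{cases}
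\]
Let $J_{n+1}$ be the left half of $J_n$ if $e_n\varphi_n=1$, and the right half otherwise. Let $\tau$ be the common point of the $J_n$.

Fix a dyadic interval $J$ of length $2^{-n}$, with right endpoint $b$. The event $\{J_n=J\}$ prescribes the products $e_j\varphi_j$, $j<n$, computed along the ancestors of $J$. The sign $\varphi_j$ and the products of rank less than $j$ use only increments after $b_j+2^{1-j}$. The sign $e_j$ uses an increment between $b$ and that time. So the products are independent fair signs given $\F_b$, and $P(J_n=J|\F_b)=2^{-n}$. This gives $G_t=(1-t)^+$.

On the other hand, $\tau$ determines every $b_n$ and every product $e_n\varphi_n$. For each $\varepsilon>0$, the pair $(W^{\tau+\varepsilon},\tau)$ therefore determines $e_n$ and $\varphi_n$ for all large $n$. Hence it determines all increments of $W$ after $\tau$, and Lemma \ref{Basic} gives $\G_\tau=\F_\infty$.
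\end{example}

\begin{proof}[Proof of Theorem \ref{Rigid}]
The complement of $\Phi$ is the disjoint union of $\{G<G_-<1\}$ and $\{G_-=1\}$. The first set is a countable union of graphs of stopping times, so $HI_{\{G<G_-<1\}}$ is optional for every progressive $H$. On this set the gap is therefore trivial, and (\ref{Dual}) applies. It remains to treat the set $\{G_-=1\}$.

Put $L:=\sup\{t:G_{t-}=1\}$. If the graph of a stopping time $T$ lies in $\{G_-=1\}$, then $\tau\ge T$ a.s.\ on $\{T<\infty\}$. The section theorem, applied to $\{G_-=1\}\cap\Lbrack q,\infty\Lbrack$ for each rational $q$, then gives $L\le\tau$. By left-continuity $G_{L-}=1$, and so
\begin{equation}\label{tau=L}
\{G_{\tau-}=1\}=\{\tau=L\}.
\end{equation}

a) Put $g_t:=\sup\{s\le t:G_{s-}=1\}$ and $H'_t:=H_{g_t}I_{\{G_{t-}<1\}}$. For each $q$, the variable $H_{g_q}$ is $\F_q$-measurable. If $G_{t-}<1$, then $g_t<t$ and $g$ is constant on $[g_t,t]$. In that case $H'_t=\lim_nH_{g_{q_n(t)}}$, where $q_n(t)$ is the largest multiple of $2^{-n}$ strictly below $t$. Hence $H'$ is predictable. Since $g_\tau=L$, (\ref{tau=L}) and (\ref{Dual}) give
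\[
E[H_\tau I_{\{G_{\tau-}=1\}}]=E[H_L]-E[H'_\tau]=E[H_L]-E\int H'\,dA .
\]
The right-hand side depends only on $H$ and $G$.

b) By Theorem \ref{Barlow} there is a progressive $K$ with values in $\{0,1\}$ such that, for every bounded progressive $H$, we have $H_L=H^1_LK_L+H^0_L(1-K_L)$ with $H^0$ and $H^1$ optional. By (\ref{tau=L}), the event $\Lambda:=\{\tau=L,\ K_\tau=1\}$ has the required property.
\end{proof}

\subsection{Construction of the horizons}

The proof of Theorem \ref{Free} rests on two propositions. The first solves the problem with a random measure in place of a random time. The second turns such a random measure into a random time.

\begin{proposition}\label{Coding}
Let $\rho\in\mathcal R(G)$ and let $\xi$ be a real random variable.\\
{\rm(a)} There exist a random measure $\Gamma$ that projects on $B$ and a progressive process $K$ such that
\[
E\int f(W^s,s,K_s)\,\Gamma(ds)=E\big[f(W^\rho,\rho,\xi)I_{\{\rho\in\Phi\}}\big]\qquad\text{for all Borel }f\ge0,
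\]
and such that every bounded progressive $H$ satisfies $H_s=f_H(W^s,s,K_s)$ $\mu_\Gamma$-a.e.\ for some Borel function $f_H$.\\
{\rm(b)} There exists a random measure that projects on $B$ and reveals $W$.
\end{proposition}

\begin{proof}
Parts 1 and 2 give a general construction, and Part 3 specializes it. We work under the finite measure $P':=P(\,\cdot\cap\{\rho\in\Phi\})$. By Lemma \ref{Basic}-(a) we regard $B$ as a $\Sigma_0$-measurable function $B_s(w)$.

\medskip\noindent{\bf Part 1.} We write a message into the path just after $\rho$. For $v\in\mathbf C$ and $n\ge1$, put
\[
v^{[n]}_t:=v_{t\wedge2^{1-n}}-v_{t\wedge2^{-n}},
\]
and let $e_n(v)$ be the sign of the first coordinate of $v_{2^{1-n}}-v_{2^{-n}}$. Let $\varphi_n:\mathbb R\times\mathbf C\to\{-1,1\}$ be Borel functions such that $\varphi_n(x,v)$ depends on $v$ only through its increments after time $2^{1-n}$. For positive integers $\ell_n$, to be chosen in Part 2, put
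\[
r_n(w,s):=(-1)^{\lfloor\ell_nB_s(w)\rfloor}.
\]
Let $\beta=\beta^{(0)}$ be a Brownian motion independent of $(W,\rho,\xi)$, and define
\[
\beta^{(n)}:=\begin{cases}
\beta^{(n-1)}&\text{if }e_n(\beta)=r_n(W,\rho)\,\varphi_n(\xi,\beta^{(n-1)}),\\
\beta^{(n-1)}-2\beta^{[n]}&\text{otherwise.}
\end{cases}
\]
Thus step $n$ reflects the increments on $[2^{-n},2^{1-n}]$ when this is needed, and changes no other increment. By scaling, $\sum_n\sup_t|\beta^{[n]}_t|$ has finite expectation. On the event where this series converges, $\beta^{(n)}$ converges uniformly to a path $\beta^{(\infty)}$. Off this event we put $\beta^{(\infty)}:=\beta$. For $0\le n\le\infty$ put
\[
W^{(n)}_t:=W_{t\wedge\rho}+\beta^{(n)}_{(t-\rho)^+},\qquad\text{and}\qquad\overline W:=W^{(\infty)} .
\]
We have $\overline W^\rho=W^\rho$, and $r_n$ is $\Sigma_0$-measurable. The steps after $n$ do not affect $e_n$, and the steps from $n$ on do not affect $\varphi_n$. Hence, almost surely,
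\begin{equation}\label{Decode}
\varphi_n(\xi,\vartheta_\rho\overline W)=r_n(\overline W,\rho)\,e_n(\vartheta_\rho\overline W),\qquad n\ge1 .
\end{equation}
The right-hand side is a $\Sigma_{2^{1-n}}$-measurable function of $(\overline W,\rho)$.

\medskip\noindent{\bf Part 2.} We choose the $\ell_n$ so that the $P'$-law of $\overline W$ is absolutely continuous with respect to $\mathbf P$.

For bounded Borel $g$, the optional projection of $s\mapsto g(\vartheta_sW)$ is the constant $\mathbf P(g)$, by the strong Markov property. With (\ref{Dual}) this gives, for bounded Borel $f$,
\[
E\int f(W^s,s)g(\vartheta_sW)\,dB_s=E\big[f(W^\rho,\rho)g(\beta)I_{\{\rho\in\Phi\}}\big].
\]
So the $P'$-law of $(W^{(0)},\rho,\xi)$ has the form $\mathbf P(dw)\,dB_s(w)\,\nu(w,s,dx)$ for a probability kernel $\nu$.

The reflection $v\mapsto v-2v^{[n]}$ preserves $\mathbf P$ and changes the sign of $e_n$ a.s. It leaves $e_1,\dots,e_{n-1}$ and $\varphi_1,\dots,\varphi_n$ unchanged. Step $n$ therefore doubles the conditional density of $\beta^{(n-1)}$ given $(W^\rho,\rho,\xi)$ on $\{e_n=r_n\varphi_n\}$, and cancels it elsewhere. By induction, the law of $(W^{(n)},\rho,\xi)$ has density
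\[
\Pi_n(w,s,x):=\prod_{j=1}^n\big(1+r_j(w,s)\,e_j(\vartheta_sw)\,\varphi_j(x,\vartheta_sw)\big)
\]
with respect to the law of $(W^{(0)},\rho,\xi)$. Consequently the $P'$-law of $W^{(n)}$ has $\mathbf P$-density
\[
Z_n(w):=\iint\Pi_n(w,s,x)\,\nu(w,s,dx)\,dB_s(w).
\]
Put $\gamma_a:=\inf\{s:B_s\ge a\}$. Since $B$ is continuous, a change of variable gives
\[
Z_n(w)-Z_{n-1}(w)=\int_0^{B_\infty(w)}(-1)^{\lfloor\ell_na\rfloor}\,\psi_n(w,\gamma_a(w))\,da,
\]
where
\[
\psi_n(w,s):=e_n(\vartheta_sw)\int\Pi_{n-1}(w,s,x)\,\varphi_n(x,\vartheta_sw)\,\nu(w,s,dx).
\]
The function $\psi_n$ is bounded by $2^{n-1}$ and does not depend on $\ell_n$. The functions $a\mapsto(-1)^{\lfloor\ell a\rfloor}$ tend weakly to zero in $L^2$ of any bounded interval as $\ell\to\infty$. So $Z_n-Z_{n-1}\to0$ $\mathbf P$-a.s.\ as $\ell_n\to\infty$, and it is dominated by the integrable variable $2^{n-1}B_\infty$. We can thus choose $\ell_1,\ell_2,\dots$ successively so that
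\[
\|Z_n-Z_{n-1}\|_{L^1(\mathbf P)}\le2^{-n}.
\]
Then $Z_n$ converges in $L^1(\mathbf P)$ to some $Z$. Since $W^{(n)}\to\overline W$ uniformly a.s., the $P'$-law of $\overline W$ is $Z\,d\mathbf P$.

By disintegration, the $P'$-law of $(\overline W,\rho)$ can be written $\mathbf P(dw)\Gamma(w,ds)$. The random measure $\Gamma:=\Gamma(W,\cdot)$ satisfies
\begin{equation}\label{Palm}
E\int h(W,s)\,\Gamma(ds)=E\big[h(\overline W,\rho)I_{\{\rho\in\Phi\}}\big]\qquad\text{for all Borel }h\ge0 .
\end{equation}
It projects on $B$, because $\overline W^\rho=W^\rho$.

\medskip\noindent{\bf Part 3.} For assertion (a), let $(q_n)$ list every rational infinitely often, and take $\varphi_n(x,v):=\sgn(x-q_n)$. Every tail of the sequence (\ref{Decode}) determines $\xi$. By Lemma \ref{Basic}-(b), $\xi=k(\overline W,\rho)$ a.s.\ for some $\Sigma_+$-measurable $k$. Put $K:=k(W,\cdot)$. The first claim of (a) follows from (\ref{Palm}).

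Now let $H=h(W,\cdot)$ with $h$ bounded and $\Sigma_+$-measurable, and put $U:=(W^\rho,\rho,\xi)$. By construction $h(\overline W,\rho)=\Psi(U,\beta)$ for a Borel function $\Psi$. For the present choice of $\varphi_n$, the restriction of $\beta^{(\infty)}$ to $[0,2^{-n}]$ is, for every path, a function of $U$ and of the restriction of $\beta$ to $[0,2^{-n}]$. Hence, for each fixed $u$, the function $\Psi(u,\cdot)$ is measurable for the germ $\sigma$-field of $\mathbf C$ at time zero. By Blumenthal's zero-one law it is $\mathbf P$-a.s.\ equal to its mean, which we call $f_H(u)$. Since $\beta$ is independent of $U$, we get
\[
h(\overline W,\rho)=f_H(U)=f_H\big(\overline W^\rho,\rho,k(\overline W,\rho)\big)\quad\text{a.s.}
\]
The second claim of (a) follows from (\ref{Palm}).

For assertion (b), let $(i_n,u_n,u'_n,q_n)$ list infinitely often every quadruple $(i,u,u',q)$ with $1\le i\le d$, with $u,u',q$ rational, and with $0<u<u'$. Take
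\[
\varphi_n(x,v):=\sgn\big(v^{i_n}_{u_n'}-v^{i_n}_{u_n}-q_n\big)\quad\text{if }u_n\ge2^{1-n},
\]
and $\varphi_n:=1$ otherwise. Here $v^i$ is the $i$-th coordinate of $v$. Every tail of (\ref{Decode}) now determines the continuous path $\vartheta_\rho\overline W$. So $\iota(\overline W)$ is a.s.\ a $\Sigma_+$-measurable function of $(\overline W,\rho)$. By (\ref{Palm}), $\Gamma$ reveals $W$.
\end{proof}

The total mass of $\Gamma$ is random, and dividing by it would in general change the projection of $\Gamma$. The next proposition absorbs these fluctuations in the mass $1-G$ that has already been spent. This is where the condition $G<1$ in the definition of $\Phi$ is used.

\begin{proposition}\label{Normalization}
Let $\Gamma$ be a random measure that projects on $B$. Then there is an $\F_\infty$-measurable $\tau\in\mathcal R(G)$ such that
\begin{equation}\label{Match}
E[H_\tau I_{\{\tau\in\Phi\}}]=\mu_\Gamma[H]\qquad\text{for all progressive }H\ge0 .
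\end{equation}
If $\Gamma$ reveals $W$, then $\tau$ can be chosen so that, in addition, $\zeta=K_\tau$ a.s.\ on $\{\tau\in\Phi\}$ for some progressive $K$.
\end{proposition}

The proof uses the following lemma twice. The lemma is proved in the appendix.

\begin{lemma}\label{Transfer}
Let $T$ be a bounded stopping time, $\Gamma$ a random measure carried by $\Lbrack0,T\Lbrack$, and $\Lambda\in\F$ an event with $P(\Lambda|\F_T)=E[\Gamma(\Rp)|\F_T]$. Then there is an $\F_\infty$-measurable random time $\theta$ such that $E[H_\theta I_\Lambda]=\mu_\Gamma[H]$ for all progressive $H\ge0$. If $\Gamma$ reveals $W$, then moreover $\zeta=K_\theta$ a.s.\ on $\Lambda$ for some progressive $K$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{Normalization}]
Part 1 cuts time into blocks. Part 2 builds a suitable time on an extension of the space, and Part 3 makes it $\F_\infty$-measurable.

\medskip\noindent{\bf Part 1.} Since $\Gamma$ projects on $B$, it is carried by $\Phi$ and charges no graph of a stopping time. For every bounded stopping time $\sigma$ we also have
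\begin{equation}\label{Potential}
E\big[\Gamma((\sigma,\infty))\big|\F_\sigma\big]=E[B_\infty-B_\sigma|\F_\sigma].
\end{equation}
For a bounded stopping time $S$, consider the continuous process
\[
Y_t(S):=E\big[\Gamma((S,\infty))-B_\infty+B_S\,\big|\F_t\big]+B_t-B_{t\wedge S}.
\]
By (\ref{Potential}), for every bounded stopping time $\sigma\ge S$,
\begin{equation}\label{Young}
Y_\sigma(S)=E\big[\Gamma((S,\sigma])\big|\F_\sigma\big].
\end{equation}
We claim that there are bounded stopping times $S_j\le T_j$, $j\ge1$, such that the intervals $\Rbrack S_j,T_j\Rbrack$ are disjoint, cover $\Phi$, and satisfy
\begin{equation}\label{Budget}
Y_t(S_j)\le1-G_t\qquad\text{for }S_j\le t<T_j .
\end{equation}

Since $G_-<1$ on $\Phi$, this set is covered by the countably many intervals
\[
\Rbrack u,\ u'\wedge\inf\{t\ge u:G_t\ge1-\delta\}\Rbrack,\qquad0\le u<u',\quad\delta>0,\quad u,u',\delta\in\mathbb Q .
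\]
The difference of two stochastic intervals of the form $\Rbrack S,S'\Rbrack$ is a disjoint union of two such intervals. We can therefore cover $\Phi$ by countably many disjoint intervals $\Rbrack S,S'\Rbrack$, each with a constant $\delta>0$ such that $G<1-\delta$ on $\Lbrack S,S'\Lbrack$. We subdivide each of them by the stopping times
\[
\sigma_0:=S,\qquad\sigma_{l+1}:=S'\wedge\inf\{t\ge\sigma_l:Y_t(\sigma_l)\ge\delta\}.
\]
By continuity and (\ref{Young}),
\[
\delta\sum_lP(\sigma_{l+1}<S')\le\sum_lE[Y_{\sigma_{l+1}}(\sigma_l)]\le E[\Gamma(\Rp)]<\infty .
\]
So $\sigma_l=S'$ eventually, almost surely. The intervals $\Rbrack\sigma_l,\sigma_{l+1}\Rbrack$ satisfy (\ref{Budget}), and the claim follows.

\medskip\noindent{\bf Part 2.} We move the mass of each block to its right endpoint. Put
\[
y_j:=E\big[\Gamma((S_j,T_j])\big|\F_{T_j}\big],\qquad
\widehat A:=A-B+\sum_{j\ge1}y_jI_{\Lbrack T_j,\infty\Lbrack}.
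\]
The process $\widehat A$ is adapted, RCLL and nondecreasing, with $E[\widehat A_\infty]=1$. Let $\widehat G_t:=E[\widehat A_\infty-\widehat A_t|\F_t]$. For fixed $t$,
\[
\sum_jI_{\{t<T_j\}}\Gamma((S_j,T_j])=\Gamma((t,\infty))+\sum_jI_{\{S_j\le t<T_j\}}\Gamma((S_j,t]).
\]
Conditioning on $\F_t$ and using (\ref{Potential}) and (\ref{Young}), we obtain
\[
\widehat G_t=G_t+\sum_jI_{\{S_j\le t<T_j\}}Y_t(S_j).
\]
At most one indicator is nonzero, so (\ref{Budget}) gives $\widehat G\le1$. By Lemma \ref{Realization} there is a random time $\widehat\tau$ with survival process $\widehat G$. It satisfies (\ref{Dual}) with $\widehat A$ in place of $A$. In particular $P(\widehat\tau=T_j|\F_{T_j})=\Delta\widehat A_{T_j}\ge y_j$.

Let $V$ be uniform on $[0,1]$ and independent of $(W,\widehat\tau)$, and put
\[
\Lambda_j:=\{\widehat\tau=T_j,\ V\Delta\widehat A_{T_j}<y_j\}\quad(j\ge1),\qquad
\Lambda_0:=\Omega\setminus\bigcup_{j\ge1}\Lambda_j .
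\]
These events are disjoint, since $y_j>0$ implies $S_j<T_j$ and the blocks are disjoint. We have $P(\Lambda_j|\F_{T_j})=y_j$ for $j\ge1$. Hence, for bounded optional $H$,
\begin{equation}\label{Rest}
E[H_{\widehat\tau}I_{\Lambda_0}]=E\int H\,d\widehat A-\sum_jE[H_{T_j}y_j]=E\int H\,d(A-B).
\end{equation}
Apply Lemma \ref{Transfer} to $T_j$, to the restriction of $\Gamma$ to $\Rbrack S_j,T_j\Lbrack$, and to $\Lambda_j$. Call the resulting time $\theta_j$. Put $\tau':=\theta_j$ on $\Lambda_j$ for $j\ge1$, and $\tau':=\widehat\tau$ on $\Lambda_0$. Then
\[
E[H_{\tau'}I_{\Omega\setminus\Lambda_0}]=\mu_\Gamma[H]\qquad\text{for all progressive }H\ge0 .
\]
Together with (\ref{Rest}), this shows that $\Lambda_0=\{\tau'\notin\Phi\}$ a.s., and that $\tau'$ satisfies (\ref{Dual}) and (\ref{Match}).

If $\Gamma$ reveals $W$, the lemma also gives progressive processes $K^j$ with $\zeta=K^j_{\theta_j}$ on $\Lambda_j$. We have $S_j<\theta_j<T_j$ on $\Lambda_j$. So the progressive process $K':=\sum_jK^jI_{\Rbrack S_j,T_j\Rbrack}$ satisfies $\zeta=K'_{\tau'}$ on $\{\tau'\in\Phi\}$.

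\medskip\noindent{\bf Part 3.} Let $(O_j)$ enumerate the sets $\Lbrack n-1,n\Lbrack\,\cap\,\Phi$ and $\Lbrack n-1,n\Lbrack\,\setminus\,\Phi$ for $n\ge1$, and let $t_j$ be the integer $n$ attached to $O_j$. Let $\Gamma^j$ be the restriction to $O_j$ of the conditional law of $\tau'$ given $W$. Let $\mathcal K$ be the set of sequences $(\pi_j)$ in $L^2(\F_\infty)$ such that
\[
\pi_j\ge0,\qquad\sum_j\pi_j\le1,\qquad E[\pi_j|\F_{t_j}]=E[\Gamma^j(\Rp)|\F_{t_j}]\quad\text{for all }j .
\]
Taking expectations shows that $\sum_j\pi_j=1$ on $\mathcal K$. The set $\mathcal K$ contains $(\Gamma^j(\Rp))_j$, and it is convex and compact for the product of the weak topologies. By the Krein--Milman theorem it has an extreme point $(\pi_j)$.

Suppose that $\Lambda:=\{\pi_i\wedge\pi_j>\varepsilon\}$ has positive probability for some $i\ne j$ and $\varepsilon>0$. Put $Q:=P(\cdot|\Lambda)$, $t:=t_i\vee t_j$ and $\eta:=I_\Lambda(\zeta-E^Q[\zeta|\F_t])$. Then $|\eta|\le1$ and $E[\eta|\F_t]=0$, and $\eta$ is not zero by Lemma \ref{Basic}-(d). Replacing $(\pi_i,\pi_j)$ by $(\pi_i\pm\varepsilon\eta,\pi_j\mp\varepsilon\eta)$ gives two points of $\mathcal K$, which contradicts extremality. Hence $\pi_j=I_{\Lambda'_j}$ for an $\F_\infty$-measurable partition $(\Lambda'_j)$ of $\Omega$.

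Apply Lemma \ref{Transfer} to $(t_j,\Gamma^j,\Lambda'_j)$, and let $\tau$ be equal to the resulting time on $\Lambda_j'$. Then $\tau$ is $\F_\infty$-measurable, $\Lambda'_j=\{\tau\in O_j\}$ a.s., and $E[H_\tau]=E[H_{\tau'}]$ for all progressive $H\ge0$. So $\tau$ satisfies (\ref{Dual}) and (\ref{Match}). If $\Gamma$ reveals $W$, then by the end of Part 2 so does every $\Gamma^j$ with $O_j\subset\Phi$. Pasting the processes given by the lemma along these sets $O_j$ gives the process $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Free}]
a) Take $\Gamma$ and $K$ from Proposition \ref{Coding}-(a), and then $\tau$ from Proposition \ref{Normalization}. Applying (\ref{Match}) to the progressive process $f(W^s,s,K_s)$ gives (\ref{SameLaw}). For bounded progressive $H$, applying it to the indicator of $\{H_s\ne f_H(W^s,s,K_s)\}$ gives $H_\tau=f_H(W^\tau,\tau,K_\tau)$ a.s.\ on $\{\tau\in\Phi\}$. By Lemma \ref{Basic}-(c), this is (\ref{ExactGap}).

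b) Take $\Gamma$ from Proposition \ref{Coding}-(b) instead. Then $\zeta$ coincides on $\{\tau\in\Phi\}$ with a $\G_\tau$-measurable variable. Conversely $\G_\tau\subset\F_\infty$, because $\tau$ is $\F_\infty$-measurable.
\end{proof}

\subsection{A lower bound for the decomposition of the value process}

For a reward $X$, put $k^{(\FF)}_\tau:=X_\tau-E[X_\tau|\F_\tau]$. This is the terminal value of the progressive term in (\ref{CAformula}), and it makes sense even when $G$ is not positive. For a finite family $M=(M^1,\dots,M^n)$ of square integrable $\GG$-martingales, put
\[
\err(X,M):=\inf E\Big[\Big(k^{(\FF)}_\tau-\sum_{i=1}^n(\phi^i\is M^i)_\infty\Big)^2\Big],
\]
where the infimum is over bounded $\GG$-predictable $\phi^1,\dots,\phi^n$. Thus $\err(X,M)=0$ means that the progressive term lies in the stable space generated by $M$. The choice $\phi^i=0$ shows that
\begin{equation}\label{Trivial}
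\err(X,M)\le1\qquad\text{whenever }|X|\le1 .
\end{equation}

Let $n(\tau)\in\{0,1,\dots,\infty\}$ be the least size of a family $M$ with $\err(X,M)=0$ for every reward $X$, with $n(\tau):=\infty$ if no finite family works. Put $n_0:=0$ if $\G_\tau=\F_\tau$ on $\{\tau\notin\Phi\}$, and $n_0:=1$ otherwise. By Theorem \ref{Rigid}-(a), $n_0$ is the same for all $\tau\in\mathcal R(G)$.

\begin{theorem}\label{Hedging}
{\rm(a)} If $p=0$, then $n(\tau)=n_0\le1$ for every $\tau\in\mathcal R(G)$.\\
{\rm(b)} If $p>0$, then
\[
\{n(\tau):\tau\in\mathcal R(G)\}=\{n_0,n_0+1,n_0+2,\dots\}\cup\{\infty\},
\]
and every value is attained by an $\F_\infty$-measurable time.\\
{\rm(c)} If $p>0$, there is an $\F_\infty$-measurable $\tau\in\mathcal R(G)$ such that, for every finite family $M$ of square integrable $\GG$-martingales,
\begin{equation}\label{Lower}
\sup_{|X|\le1}\err(X,M)\ge p .
\end{equation}
This remains true if the supremum is restricted to rewards that vanish before $\tau$ and whose value process equals their progressive term.
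\end{theorem}

\begin{remark}
(a) Assertions (a) and (b) answer the first question of the introduction. The process $k^{(pr)}$ can be taken optional, for all rewards and all $\tau\in\mathcal R(G)$, if and only if $p=0$ and $n_0=0$.\\
(b) When $p=1$, for instance when $G_t=e^{-t}$, the bound (\ref{Lower}) matches (\ref{Trivial}). In the worst case, hedging with any finite family is then no better than not hedging. If $G>0$, the rewards in assertion (c) have $X^{\FF}=0$ and $k^{(op)}_\tau=0$, so their reduced problem under $\FF$ is identically zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Hedging}]
Call a random variable $z$ \emph{centred} if it is bounded and $\G_\tau$-measurable, with $E[z|\F_\tau]=0$. A centred $z$ vanishes on $\{\tau=0\}$, by Lemma \ref{Basic}-(c) and the triviality of $\F_0$. For $\Lambda\in\G_s$ the event $\Lambda\cap\{s<\tau\le t\}$ belongs to $\F_\tau$, so $zD$ is a bounded $\GG$-martingale. Hence $zD$ is a reward that equals both its value process and its progressive term. Conversely, $k^{(\FF)}_\tau$ is centred for every reward. In particular $n(\tau)\ge n_0$ for all $\tau\in\mathcal R(G)$.

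\medskip\noindent{\bf Part 1.} We prove a general lower bound. Let $z_1,\dots,z_N$ be centred, with
\begin{equation}\label{Orthonormal}
E[z_lz_{l'}|\F_\tau]=I_{\{l=l'\}}I_{\{\tau\in\Phi\}} .
\end{equation}
We claim that every family $M$ of size $n$ satisfies
\begin{equation}\label{Bessel}
\max_{1\le l\le N}\err(z_lD,M)\ge p\Big(1-\frac nN\Big).
\end{equation}
Apply the Gram--Schmidt procedure, conditionally on $\F_\tau$, to the jumps $\Delta M^i_\tau I_{\{\tau>0\}}$. This gives conditionally orthogonal variables $v_1,\dots,v_n$, each with conditional second moment $0$ or $1$. The jumps are linear combinations of them with $\F_\tau$-measurable coefficients.

Let $J:=\sum_i\phi^i\is M^i$, with the convention $\Delta J_0=0$. Since $\phi^i_\tau I_{\{\tau>0\}}$ is $\F_\tau$-measurable, $\Delta J_\tau$ is also such a combination. The quadratic variation of the martingale $z_lD-J$ dominates the square of its jump at $\tau$. Therefore
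\[
E[(z_l-J_\infty)^2]\ge E[(z_l-\Delta J_\tau)^2]\ge p-\sum_{i=1}^nE\big[E[z_lv_i|\F_\tau]^2\big].
\]
The right-hand side does not depend on the $\phi^i$. By (\ref{Orthonormal}) and the conditional Bessel inequality, $\sum_lE[z_lv_i|\F_\tau]^2\le I_{\{\tau\in\Phi\}}$ for each $i$. Summing over $l$ gives $\sum_l\err(z_lD,M)\ge p(N-n)$, and (\ref{Bessel}) follows.

\medskip\noindent{\bf Part 2.} We prove assertion (c). Fix $\rho\in\mathcal R(G)$, and apply Theorem \ref{Free}-(a) with $\xi$ uniform on $[0,1]$ and independent of $(W,\rho)$. Put
\[
z_l:=(-1)^{\lfloor2^lK_\tau\rfloor}I_{\{\tau\in\Phi\}},\qquad l\ge1 .
\]
By (\ref{SameLaw}) these variables are centred and satisfy (\ref{Orthonormal}), and $|z_l|\le1$. Letting $N\to\infty$ in (\ref{Bessel}) proves (c). For this time we also have $n(\tau)=\infty$.

\medskip\noindent{\bf Part 3.} We prove assertions (a) and (b). For $\tau\in\mathcal R(G)$, take $\Lambda$ from Theorem \ref{Rigid}-(b) and put
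\[
z_0:=\big(I_\Lambda-P(\Lambda|\F_\tau)\big)I_{\{\tau\notin\Phi\}} .
\]
This variable is centred, and it is zero if $n_0=0$. On $\{\tau\notin\Phi\}$, every centred variable is the product of $z_0$ and a bounded $\F_\tau$-measurable variable. The latter can be written $\phi_\tau$ with $\phi$ bounded and predictable. If $p=0$, the single martingale $z_0D$ thus represents every progressive term, and (a) follows.

Now let $p>0$, and fix an integer $N\ge n_0$. Apply Theorem \ref{Free}-(a) with $\xi$ uniform on $\{0,\dots,N\}$ and independent of $(W,\rho)$. If $N=0$, then $\G_\tau=\F_\tau$ and $n(\tau)=0$.

Suppose $N\ge1$. Let $f_1,\dots,f_N$ be an orthonormal basis of the mean-zero functions on $\{0,\dots,N\}$ for the uniform law, and put $z_l:=f_l(K_\tau)I_{\{\tau\in\Phi\}}$. By (\ref{SameLaw}) these variables are centred and satisfy (\ref{Orthonormal}). So (\ref{Bessel}) gives $n(\tau)\ge N$.

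By (\ref{ExactGap}), every centred variable has the form $\sum_{l=0}^N\phi^l_\tau z_l$ with $\phi^l$ bounded and predictable. The first two terms combine as
\[
\phi^0_\tau z_0+\phi^1_\tau z_1=\big(\phi^0(1-I_\Phi)+\phi^1I_\Phi\big)_\tau\,(z_0+z_1).
\]
Hence the $N$ martingales $(z_0+z_1)D,\ z_2D,\dots,z_ND$ represent every progressive term, and $n(\tau)=N$. Together with Part 2 and the inequality $n(\tau)\ge n_0$, this proves (b).
\end{proof}

\section{Conclusion}

For a Brownian filtration and a finite horizon, we have determined how far the progressive term in the decomposition of \cite{CA} can be simplified from knowledge of the survival process. If the horizon occurs only where $G$ jumps or equals one, a single martingale represents this term. For every other survival process, including the exponential one, the term can require any finite number of martingales, or infinitely many. In that case a simplification needs an assumption that goes beyond $G$, such as immersion, and it does not help to assume that $\tau$ is a functional of the Brownian motion.

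Two questions are not treated here. The first is the extension to filtrations with discontinuous martingales, since continuity is used in the choice of the blocks in Proposition \ref{Normalization}. The second is which gaps remain possible if every $\FF$-martingale is required to stay a $\GG$-semimartingale after $\tau$.

\appendix
\section{Proofs of Lemmas \ref{Basic}, \ref{Realization} and \ref{Transfer}}

\begin{proof}[Proof of Lemma \ref{Basic}]
a) In a Brownian filtration, optional processes are predictable. Predictable processes are indistinguishable from predictable processes of the uncompleted natural filtration, and these are the $\Sigma_0$-measurable functionals, see \cite[Chapter IV]{DM}.

Let $H$ be progressive. For each dyadic $t$, its restriction to $[0,t]$ is indistinguishable from $h_t(W^t,\cdot)$ for a Borel function $h_t$. With $t_n(s):=2^{-n}\lceil2^ns\rceil$, the function $h(w,s):=\limsup_nh_{t_n(s)}(w^{t_n(s)},s)$ is $\Sigma_+$-measurable, and $h(W,\cdot)$ is indistinguishable from $H$. Conversely, let $h$ be $\Sigma_+$-measurable. Then $h(W,\cdot)$ is $\F_t\otimes\mathcal B(\Rp)$-measurable on $[0,t-\varepsilon]$ for every $\varepsilon>0$, and $h(W,t)$ is measurable for $\F_{t+}=\F_t$. So $h(W,\cdot)$ is progressive.

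b) Take the upper limit of the functions corresponding to $\varepsilon=1/n$.

c) The first claim follows from (a). If $H$ is progressive, it is also $\GG$-progressive, and so $H_\tau$ is $\G_\tau$-measurable. Conversely, let $\Lambda\in\G_\tau$ and $\varepsilon>0$. Then $\Lambda$ is the union over rational $q$ of the events $\Lambda\cap\{\tau\le q\}\cap\{q\le\tau+\varepsilon/2\}$. We have $\Lambda\cap\{\tau\le q\}\in\G_q\subset\sigma(W^{q+\varepsilon/2},\tau)$. Hence $\Lambda\in\sigma(W^{\tau+\varepsilon},\tau)$, and (b) and (a) finish the proof.

d) For $Q=P$ this follows from the strong Markov property. In general, by Bayes' formula, the conditional law under $Q$ is $Q$-a.s.\ absolutely continuous with respect to the conditional law under $P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Realization}]
The process $F:=1-\widehat G$ is a submartingale with values in $[0,1]$ and limit $1$. For $t\in2^{-n}\mathbb N$ put
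\[
C^n_t:=\prod_{u\in2^{-n}\mathbb N,\ u\ge t}\frac{F_u}{E[F_{u+2^{-n}}|\F_u]},\qquad\text{with }0/0:=0 .
\]
The factors lie in $[0,1]$, so $C^n_t$ is nondecreasing in $t$. The partial product over $t\le u<v$, multiplied by $F_v$, is a bounded martingale in $v\in2^{-n}\mathbb N$, $v\ge t$. It starts from $F_t$ and converges to $C^n_t$. Hence $E[C^n_t|\F_t]=F_t$.

Along a subsequence, $C^n_t$ converges weakly in $L^2(\F_\infty)$ for every dyadic $t$. The limits are nondecreasing in $t$ and satisfy the same identity. Their right-continuous regularization $C$ satisfies $E[C_t|\F_t]=F_t$ for all $t$, and $C_\infty=1$. If $V$ is uniform on $[0,1]$ and independent of $W$, then $\inf\{t:C_t\ge V\}$ is a.s.\ finite and has survival process $\widehat G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Transfer}]
We may assume $P(\Lambda)>0$. Put $Q:=P(\cdot|\Lambda)$ and $\mu:=\mu_\Gamma/P(\Lambda)$. Since $L^2(\F_\infty)$ is separable, $\F_T$ is generated by $\chi:=c(\zeta)$ for some Borel function $c:[0,1]\to[0,1]$. By assumption, $\chi$ has the same law under $Q$ and under $\mu$. Let $\lambda(\chi,ds)$ be the conditional law of the time coordinate $s$ given $\chi$ under $\mu$.

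Let $F(\chi,\cdot)$ be the conditional distribution function of $\zeta$ given $\chi$ under $Q$. It is continuous by Lemma \ref{Basic}-(d). Under $Q$, the variable $V:=F(\chi,\zeta)$ is therefore uniform and independent of $\chi$, and $\zeta$ is a.s.\ a Borel function of $(\chi,V)$. Put
\[
\theta:=\inf\{s\ge0:\lambda(\chi,[0,s])\ge V\},
\]
with $\theta:=0$ if this set is empty. Then $\theta$ is $\F_\infty$-measurable, and
\begin{equation}\label{Copy}
\text{the $Q$-law of $(\chi,\theta)$ is the $\mu$-law of $(\chi,s)$.}
\end{equation}
In particular $\theta<T$ $Q$-a.s. If $H\ge0$ is progressive, then $HI_{\Lbrack0,T\Lbrack}=\sup_{q\in\mathbb Q_+}HI_{\Lbrack0,q\Rbrack}I_{\{q<T\}}$ is $\F_T\otimes\mathcal B(\Rp)$-measurable. It is thus a Borel function of $(\chi,s)$ up to indistinguishability, and (\ref{Copy}) gives $E[H_\theta I_\Lambda]=\mu_\Gamma[H]$.

Now suppose that $\zeta=K'_s$ $\mu$-a.e.\ for a progressive $K'$, which we may take with values in $[0,1]$. Write $K'_s=f(\chi,s)$ for $s<T$, with $f$ Borel. Under $\mu$, the conditional law of $\zeta$ given $\chi$ is the image of $\lambda(\chi,\cdot)$ under $f(\chi,\cdot)$. This conditional law is atomless by Lemma \ref{Basic}-(d), because the first marginal of $\mu$ is absolutely continuous with respect to $P$. So $\lambda(\chi,\cdot)$ is atomless, and $V=\lambda(\chi,[0,\theta])$ $Q$-a.s. Hence $\zeta$ is $Q$-a.s.\ a Borel function of $(\chi,\theta)$.

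Finally, $\chi=c(f(\chi,s))$ $\mu$-a.e., so (\ref{Copy}) gives $\chi=c(K'_\theta)$ $Q$-a.s. Thus $\zeta=g(K'_\theta,\theta)$ $Q$-a.s.\ for a Borel function $g$, and we can take $K_s:=g(K'_s,s)$.
\end{proof}

\end{document}
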